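# Two Permutations Are Enough for Every MinHash Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

CMinHash builds $K$ permutations of $[D]$ from two by circulant shifts. Its guarantees so far are variance formulas, each derived for one estimator. We prove that when the shifts are random XOR masks, guarantees for independent permutations transfer to all estimators at once. There is an absolute constant $\delta>0$ such that, for large $D$ and $K\le D^\delta$, every sketch of at most $D^\delta$ bits is within total variation distance $D^{-\delta}$ of its distribution under independent permutations. Every bounded statistic also satisfies Hoeffding's inequality, up to an exceptional probability $\exp(-D^\delta)$. The statistic may be an arbitrary function of the whole permutation. Both results follow from a new randomness extractor on the symmetric group. The Jaccard variance of the scheme is never larger than that of CMinHash.

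## 1 Introduction

Let $\mathcal S_1,\mathcal S_2\subseteq[D]$ have intersection size $a$, union size $f$ and Jaccard similarity $J=a/f$. MinHash [3] estimates $J$ by how often the two sets have the same minimum under $K$ independent random permutations. Other estimators record other statistics of each permutation, such as a few bits of the minimum [13] or the counts of the Minner estimator [1]. Storing $K$ permutations is expensive, and three lines of work bear on reusing them.

**One estimator at a time:** Li and Li [14] introduced CMinHash and studied the variance of its collision estimator. Kang, Hood and Wong [11] corrected and simplified that analysis, and extended it to the Minner estimator. Fast similarity sketching [5] has Chernoff bounds, but for its own particular sketch.

**Generators for small space:** Pseudorandom generators can replace the randomness of any streaming algorithm, even with constant evaluation time [10]. Such a guarantee restricts the algorithm's memory while it reads a permutation. The generator of Nisan and Zuckerman [15] restricts memory only between blocks, but evaluates an extractor for each block.

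**Mixing in groups:** Shifted permutations form patterns such as $(x,xg,xg^2,\dots)$ in the symmetric group. The joint behavior of arbitrary functions along such patterns has been studied mainly for three or four terms [8, 18].

We show that reusing two permutations is itself an extractor. This gives the generality of the second approach at the cost of the first.

### 1.1 Related Work

CMinHash draws independent uniform permutations $\sigma,\pi$ and uses $i\mapsto\pi(\sigma(i)-t \bmod D)$ for $t=1,\dots,K$. Suppose $0<a<f$. For two shifts at distance $\Delta$, Kang, Hood and Wong [11, proof of Lemma 2] show that the collision indicators have covariance

$$-\frac{J(1-J)}{f-1}\;\mathbb E\left(\frac{X_\Delta}{2f-X_\Delta}\right),\qquad X_\Delta=|F\cap(F+\Delta)|, \tag{1}$$

where $F$ is a uniform $f$-subset of $\mathbb Z_D$. In their expansions the shift $\Delta=D/2$ is exceptional, with a more negative covariance. It is the only nonzero shift that is its own inverse. Under XOR every shift has this property, which is our starting point.

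Their wider aim is a framework that applies to any MinHash estimator. Covariances cannot give exponential tails, the recall of a hash table, or the law of a nonlinear estimator. These depend on many permutations jointly.

### 1.2 Our Contributions And Paper Organization

**Contribution One:** We prove that **one random XOR mask makes two used permutations look fresh** (Theorem 1). This holds after conditioning $(\sigma,\pi)$ on any event of probability at least $\exp(-D^\delta)$.

**Contribution Two:** We deduce that **every short sketch has nearly the same law as under independent permutations** (Theorem 2), and that **every bounded statistic has exponential tails** (Theorem 3).

**Contribution Three:** We show that **the change costs nothing in Jaccard variance** (Proposition 1). Some change is necessary, since Theorem 2 is false for CMinHash (Proposition 2).

Section 2 defines the scheme and proves Theorem 1 from a halving lemma. Section 3 applies it to estimators, and Section 4 discusses what remains open. Appendix A proves the halving lemma.

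## 2 XMinHash in Detail

Pad the universe so that $D=2^\nu$, and identify it with $\mathbb F_2^\nu$ through binary expansions of $0,\dots,D-1$. Densities are relative to the uniform law unless stated otherwise.

**Definition 1 (XMinHash).** Draw independent uniform $\sigma,\pi\in S_D$ and put

$$\tau_t(i)=\pi(\sigma(i)\oplus t).$$

Draw masks $t_1,\dots,t_K$ uniformly without replacement, and independent fair bits $b_1,\dots,b_K$. The $r$-th permutation is $\pi_r=\omega^{b_r}\circ\tau_{t_r}$, where $\omega$ swaps the two largest values.

Each $\pi_r$ is exactly uniform and is evaluated with two table lookups. The extra storage is $K(\nu+1)$ bits. The swap is there because all $\tau_t$ have the same sign. It does not affect the minimum of a set with three or more elements.

**Proposition 1.** *Let $0<a<f$, $f\ge3$ and $K\le D$. The collision estimator of $J$ has variance under XMinHash at most its variance under CMinHash.*

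*Proof.* XOR with a nonzero mask is conjugate to the shift by $D/2$. So every covariance under XMinHash equals (1) with $\Delta=D/2$.

All cycles of a nonzero shift $\Delta$ have even length. Coloring their arcs alternately gives two perfect matchings. Hence $X_\Delta=(X'+X'')/2$, where $X'$ and $X''$ each have the law of $X_{D/2}$. Since $x/(2f-x)$ is convex, (1) is smallest at $\Delta=D/2$. ∎

**Theorem 1.** *There is an absolute constant $\delta\in(0,1/4)$ such that the following holds for all large $D$. Let $(\sigma,\pi)$ have any joint law with density at most $\exp(D^\delta)$, and let $b$ be an independent fair bit. Then*

$$\frac1D\sum_t \mathrm{KL}\big(\omega^b\circ\tau_t\,\big\|\,\mathrm{Unif}(S_D)\big)\le D^{-4\delta}.$$

*In particular, for an independent uniform mask $t$, Pinsker's inequality shows that $\omega^b\circ\tau_t$ is within total variation distance $D^{-2\delta}/\sqrt2$ of uniform.*

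The mask has only $\nu$ bits, far fewer than the information it must hide. We show that each bit removes a constant fraction of that information.

**Definition 2.** Let $\kappa$ be a random bijection between two sets determined by a random variable $\Theta$. Its *deficiency* $\operatorname{def}(\kappa\mid\Theta)$ is the expected KL divergence of its law, given $(\Theta,\operatorname{sgn}\kappa)$, from the uniform law on bijections of that sign. Signs refer to fixed orderings of the sets. We omit $\Theta$ when it is constant.

One bit acts as follows. Let $V$ be an $\mathbb F_2$-vector space with $n$ elements. Let $X,Y$ be bijections from $V$ to sets of *left* and *right labels*. Given a nonzero $\mathbf e\in V$ and a hyperplane $C$ not containing it, form the sets of ordered pairs

$$P=\{(X(v),X(v+\mathbf e)):v\in C\},\qquad Q=\{(Y(v),Y(v+\mathbf e)):v\in C\}.$$

Put $\Theta=(P,Q)$, and let $\kappa:P\to Q$ match pairs with the same $v$. When $\kappa(x_0,x_1)=(y_0,y_1)$, define the *straight* and *crossed* bijections by

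$$\rho_0(x_s)=y_s,\qquad \rho_1(x_s)=y_{1-s}.$$

Changing $\kappa$ by a transposition changes $\rho_0$ by two transpositions. For $n\ge4$, it follows that $\rho_0$ and $\rho_1$ have a common sign determined by $\Theta$.

**Lemma 1 (Halving).** *Let $p=400/201$. There is $\varepsilon>0$ such that the following holds for large $n$. Suppose $(X,Y)$ has density at most $\exp(n^\varepsilon)$ and $\operatorname{sgn}\rho_0$ is constant. Then, on average over a uniform choice of $(\mathbf e,C)$,*

$$\operatorname{def}(\rho_0)+\operatorname{def}(\rho_1)\le p\operatorname{def}(\kappa\mid\Theta)+n^{-1/300}.$$

We prove this in Appendix A. What matters is that $p<2$: once the pairs are hidden, a bias in $\kappa$ cannot appear in full in both bijections.

*Proof of Theorem 1.* Take a uniform ordered basis $\mathbf e_1,\dots,\mathbf e_\nu$ and a uniform mask $t$. Let $H_j$ be the span of the first $j$ basis vectors and $C_j$ the span of the others. For $v\in C_j$ define the tuples

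$$X_j(v)=\big(\sigma^{-1}(v+h)\big)_{h\in H_j},\qquad Y_j(v)=\big(\pi(t+v+h)\big)_{h\in H_j}.$$

Let $\Theta_j$ record the set of left tuples and the set of right tuples. Let $\kappa_j$ map $X_j(v)$ to $Y_j(v)$. Write $x_j$ for $\operatorname{def}(\kappa_j\mid\Theta_j)$, computed for a fixed basis and mask and then averaged over both. Note that $\Theta_0$ is constant and $\kappa_0=\tau_t$.

For uniform $(\sigma,\pi)$, the maps $X_j,Y_j$ are independent uniform bijections given $\Theta_j$. Our law has divergence at most $D^\delta$ from uniform, so the chain rule gives $x_j\le D^\delta$.

Let $j<\nu/2$, so that $n=|C_j|\ge\sqrt D$. Fix $\mathbf e_1,\dots,\mathbf e_j$, $C_j$ and $t$, and condition on $(\Theta_j,\operatorname{sgn}\kappa_j)$. Except with probability $\exp(-D^\delta)$, the density of this variable at its observed value is at least $\exp(-D^\delta)$. In that case $(X_j,Y_j)$ has conditional density at most $2\exp(2D^\delta)\le\exp(n^\varepsilon)$, provided $\delta<\varepsilon/2$.

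Apply Lemma 1 with $V=C_j$ and $(\mathbf e,C)=(\mathbf e_{j+1},C_{j+1})$. Its $\Theta$ is $\Theta_{j+1}$, which determines the conditioning, and its $\kappa$ is $\kappa_{j+1}$. Its $\rho_0$ and $\rho_1$ are $\kappa_j$ at the masks $t$ and $t+\mathbf e_{j+1}$. These two masks give the same $\Theta_j$ and the same sign. Every deficiency is at most $\ln D!\le D^2$, so averaging gives

$$2x_j\le p\,x_{j+1}+D^{-1/600}+2D^2\exp(-D^\delta).$$

Iterating,

$$x_0\le(200/201)^{\lfloor\nu/2\rfloor}D^\delta+O(D^{-1/600})\le D^{-4\delta}$$

for small enough $\delta$. Finally, convexity of KL shows that the divergence of $\omega^b\circ\tau_t$ from uniform is at most $\operatorname{def}(\tau_t)$. ∎

## 3 Applying the Framework To Arbitrary Estimators

### 3.1 Applying the framework to whole sketches

A *sketching procedure of size $B$* has a state of $B$ bits. At step $r$ it receives all of $\pi_r$. It then replaces its state by an arbitrary, possibly randomized, function of $r$, the state and $\pi_r$. The data are fixed in advance and are part of this function. Its output is its final state.

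**Theorem 2.** *Let $D$ be large and $K,B\le D^\delta$. For every sketching procedure of size $B$, the laws of its output under XMinHash and under $K$ independent uniform permutations are within total variation distance $KD^{-2\delta}$.*

*Proof.* We use the argument of Nisan and Zuckerman [15]. First make the masks independent, at a cost of at most $K^2/D$.

Consider the state before step $r$. The states of probability less than $\exp(-D^\delta)$ have total probability at most $2^B\exp(-D^\delta)$. Given any other state, $(\sigma,\pi)$ has density at most $\exp(D^\delta)$, and $(t_r,b_r)$ is uniform and independent of it.

By Theorem 1, step $r$ increases the distance between the two laws of the state by at most $D^{-2\delta}/\sqrt2+2^B\exp(-D^\delta)$. Sum over $r$. ∎

For example, the state can be the list of all $K$ Minner observations. Every estimator computed from that list, including maximum likelihood, then keeps its error probabilities up to $D^{-\delta}$. The state can also hold all MinHash values of $N$ sets when $NK\nu\le D^\delta$. This covers $b$-bit hashing, multiway similarities and the recall of banded hash tables.

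### 3.2 Applying the framework to tail bounds

A union bound over a large database needs failure probabilities far below $D^{-\delta}$.

**Theorem 3.** *Let $D$ be large and $K\le D$. Let $\phi:S_D\to[0,1]$ be any function, with mean $\mu$. For every $x>0$, XMinHash satisfies*

$$\mathbb P\left(\Big|\frac1K\sum_{r=1}^K\phi(\pi_r)-\mu\Big|\ge x+D^{-2\delta}\right)\le2e^{-2Kx^2}+2e^{-D^\delta},$$

*and*

$$\mathbb E\prod_{r=1}^K\phi(\pi_r)\le(\mu+D^{-2\delta})^K+e^{-D^\delta}.$$

*Proof.* We pass from an extractor to a sampler as in [19]. Let $\Phi(\sigma,\pi)=\mathbb E_{t,b}\,\phi(\omega^b\circ\tau_t)$. If the event $\Phi>\mu+D^{-2\delta}$ had probability at least $e^{-D^\delta}$, conditioning on it would contradict Theorem 1. The same holds for $\Phi<\mu-D^{-2\delta}$.

Now fix $(\sigma,\pi)$. For any $\psi\ge0$, Maclaurin's inequality gives

$$\mathbb E\prod_r\psi(\pi_r)\le\big(\mathbb E_{t,b}\,\psi(\omega^b\circ\tau_t)\big)^K.$$

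Taking $\psi=\phi$ proves the second claim. Taking $\psi=e^{\lambda\phi}$ and using Hoeffding's lemma proves the first. ∎

So for fixed $x$, $K=O(x^{-2}\log N)$ masks estimate all similarities among $N\le\exp(D^\delta/3)$ sets to within $x$, with high probability.

### 3.3 Limits of the framework

**Proposition 2.**

*(a) A sketching procedure of size $2\nu$ accepts the first four CMinHash permutations with probability $1$, and four independent permutations with probability $1/D$.*

*(b) The exponent in the terms $\exp(\pm D^\delta)$ of Theorems 1 and 3 cannot exceed $1/2$.*

*Proof.* (a) Consecutive shifts satisfy $\pi_2^{-1}\pi_1=\pi_4^{-1}\pi_3$. Store $\pi_1(0)$, then replace it by $i=\pi_2^{-1}\pi_1(0)$, then add $\pi_3(0)$. Accept if $\pi_4(i)=\pi_3(0)$.

(b) Let $V_1$ and $V_2$ be the subspaces on the high $\lceil\nu/2\rceil$ and the low $\lfloor\nu/2\rfloor$ bits. With probability at least $\exp(-3\sqrt D\ln D)$, $\sigma$ fixes $V_1$ pointwise and $\pi$ fixes $V_2$ pointwise. On this event every $\omega^b\circ\tau_t$ maps some point of $V_1$ into $V_2$. A uniform permutation does so with probability tending to $1-1/e$. ∎

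## 4 Discussion and Conclusion

Reusing two permutations has needed a separate calculation for each estimator. With random XOR masks, an estimator can be analyzed under independent permutations, and Theorems 2 and 3 transfer the result. The shift $D/2$, an exceptional case in [11], drives both parts of the argument. It has the smallest covariance, and a group of such shifts can be halved repeatedly in a random direction.

Two questions remain. The first is whether Theorem 1 holds for densities up to $\exp(D^{1/2-o(1)})$. The second is whether it holds for random circulant shifts. Our proof does not cover those, because $\mathbb Z_D$ offers no choice of halving direction.

**Limitations:** The constant $\delta$ from our proof is very small. Theorems 1 to 3 are asymptotic and give no useful numerical bound at $D=2^{32}$. Proposition 1 has no such restriction.

## A Appendix: Proof of the Halving Lemma

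We show that a function of $\rho_0$ and a function of $\rho_1$ are nearly uncorrelated, even when $\Theta$ is not uniform. High and low degrees need different arguments.

Throughout, $n=2m$ is large and both label sets are $[n]$. We index positions by $(i,s)\in[m]\times\{0,1\}$ and call $i$ the *column*. A column has left positions $L(i,s)$, which carry one pair of $P$, and right positions $R(i,s)$, which carry one pair of $Q$. Norms and integrals use uniform probability measure, except for $\ell^2$ norms.

### A.1 Tools

Write $g=\sum_\lambda g_\lambda$ for the isotypic decomposition of $g:S_n\to\mathbb R$. Let $\lambda'$ be the conjugate partition and put $\ell(\lambda)=n-\max(\lambda_1,\lambda_1')$. We say that $g$ has *pure degree $d$* if only partitions with $\lambda_1=n-d$ occur. We use the following standard results.

**(T1)** Multiplication by $\operatorname{sgn}$ exchanges the components $\lambda$ and $\lambda'$. Averaging $g(\rho\zeta)$ over a conjugation-invariant random $\zeta$ multiplies $g_\lambda$ by $\mathbb E\chi_\lambda(\zeta)/\chi_\lambda(1)$.

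**(T2)** (Young's rule.) The permutation module on $d$-tuples of distinct points contains $\lambda$ exactly when $\lambda_1\ge n-d$.

**(T3)** (Roichman [17].) There are constants $b_0>0$ and $q_0<1$ such that, for $n>4$,
$$|\chi_\lambda(\zeta)|/\chi_\lambda(1)\le\max(\lambda_1/n,\lambda_1'/n,q_0)^{b_0|\operatorname{supp}\zeta|}.$$
The right side is $\exp(-\Omega(\ell(\lambda)|\operatorname{supp}\zeta|/n))$.

**(T4)** (Hypercontractivity [16, Chapter 10].) Let $U$ be a function of degree at most $s$ of independent variables whose atoms have probability at least $\eta$. Then $\|U\|_q\le(q/\eta)^{s/2}\|U\|_2$ for $q\ge2$.

**(T5)** (Marcinkiewicz–Zygmund.) Independent centered variables satisfy $\|\sum_i\xi_i\|_q^2\le O(q)\sum_i\|\xi_i\|_q^2$ for $q\ge2$.

For $g_0,g_1:S_n\to\mathbb R$ and uniform $(\Theta,\kappa)$, define

$$Z[g_0,g_1]=\mathbb E\big(g_0(\rho_0)g_1(\rho_1)\mid\Theta,\operatorname{sgn}\kappa\big).$$

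### A.2 High Degrees

**Lemma 2.** *There is $c_1>0$ such that, for $|g_0|,|g_1|\le1$ and each $b\in\{0,1\}$,*

$$\|Z[g_0,g_1]\|_2\le n\Big(\sum_\lambda e^{-c_1\ell(\lambda)}\|g_{b,\lambda}\|_2^2\Big)^{1/128}+e^{-c_1n}.$$

The proof uses the box norm and quasirandomness, as in [2, 7, 9]. For a function $\Psi$ of three independent variables, put

$$\|\Psi\|_\square^8=\mathbb E\prod_{i,j,k\in\{0,1\}}\Psi(\alpha_i,\beta_j,\gamma_k).$$

Let $W$ be a product of functions bounded by $1$, each of which omits one variable. Three applications of Cauchy–Schwarz give

$$|\mathbb E\,\Psi W|\le\|\Psi\|_\square. \tag{2}$$

*Proof.* Reversing every pair of $Q$ exchanges $\rho_0$ and $\rho_1$, so we may take $b=0$.

**Step One: four matchings.** Let $X,Y$ be uniform labelings of the left and right positions. Let $z$ be an independent uniform even permutation of the columns. Consider the matchings

$$\begin{aligned}M_0&:L(i,s)\to R(i,s),& M_1&:L(i,s)\to R(zi,s),\\ M_2&:L(i,s)\to R(i,1-s),& M_3&:L(i,s)\to R(zi,1-s).\end{aligned}$$

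The labels turn each matching into a permutation, and

$$\|Z\|_2^2=\mathbb E\,g_0(M_0)g_0(M_1)g_1(M_2)g_1(M_3).$$

The mean of $2^{\#\text{cycles}}$ on $S_m$ is $m+1$. So $z$ has at most $m/10$ cycles, except with probability $e^{-\Omega(n)}$. Fix such a $z$ and let $N=\lfloor m/30\rfloor$. There are $5N$ disjoint *windows*, each made of four distinct columns $i,zi,z^2i,z^3i$. Number the columns of each window $0,1,2,3$. Let $G=A_5^N$ permute the windows in groups of five.

**Step Two: nested relabeling.** Take independent uniform $\alpha,\beta,\gamma\in G$ and divide the positions into layers.

| Layer | Positions in each window | Group element |
|---|---|---|
| 1 | $L(1,0),\ R(2,0)$ | $\alpha\beta\gamma$ |
| 2 | $L(2,1),\ R(1,1)$ | $\beta\gamma$ |
| 3 | $L(0,0),\ L(1,1),\ R(2,1),\ R(3,0)$ | $\gamma$ |
| 4 | all others, including those outside windows | $1$ |

A position in window $w$ with group element $\zeta$ receives the old label of the same position in window $\zeta w$. The new labelings are still uniform.

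Consider an edge joining layers $j<j'$, together with its copies in all windows. The set of label pairs on these edges depends only on the product of entries $j,\dots,j'-1$ of $(\alpha,\beta,\gamma)$. For an edge inside one layer, this set is unchanged.

By inspection, layers $1,\dots,j$ together are a union of edges of $M_j$, for $j=1,2,3$. Hence the permutations $M_1,M_2,M_3$ omit $\alpha,\beta,\gamma$ respectively.

To describe $M_0$, let $\Pi(\alpha,\beta,\gamma)$ be the permutation of positions that acts on the window index by

- $\alpha^{-1}$ at $(1,0)$ and $\alpha$ at $(2,0)$,
- $\beta$ at $(1,1)$ and $\beta^{-1}$ at $(2,1)$,
- $\gamma^{-1}$ at $(0,0)$ and $\gamma$ at $(3,0)$,

and fixes all other positions. After relabeling, $g_0(M_0)$ equals

$$\Psi(\alpha,\beta,\gamma)=g_0\big(Y\,\Pi(\alpha\beta\gamma,\beta,\gamma)X^{-1}\big).$$

By (2), the expectation in Step One, given $z$, is at most $(\mathbb E_{X,Y}\|\Psi\|_\square^8)^{1/8}$.

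**Step Three: freezing two arguments.** Expand $\mathbb E_{X,Y}\|\Psi\|_\square^8$ and split it by the cycle types of $\beta_1^{-1}\beta_0$ and $\gamma_1^{-1}\gamma_0$ on the windows. There are at most $(N+1)^6\le n^6$ terms.

In one term, fix representatives $\bar\beta_0,\bar\gamma_0$ of the two types and put $\bar\beta_1=\bar\gamma_1=1$. There are permutations $\zeta,\zeta'$ of the windows with $\beta_j=\zeta\bar\beta_j\zeta'$ for both $j$. They can be absorbed into the uniform labelings at the positions $(1,1)$ and $(2,1)$. The same holds for $\gamma$ at $(0,0)$ and $(3,0)$. So the term equals

$$\mathbb E\Big(\mathbf 1_{\{\beta_1^{-1}\beta_0\sim\bar\beta_0\}}\mathbf 1_{\{\gamma_1^{-1}\gamma_0\sim\bar\gamma_0\}}\prod_{i,j,k}g_0\big(Y\,\Pi(\alpha_i\beta_j\gamma_k,\bar\beta_j,\bar\gamma_k)X^{-1}\big)\Big),$$

where $\sim$ means equal cycle type.

Fix $X,Y,\alpha_0,\beta_0,\gamma_0$. The only factor involving all of $\alpha_1,\beta_1,\gamma_1$ is $F(\alpha_1\beta_1\gamma_1)$, where $F(x)=g_0(Y\,\Pi(x,1,1)X^{-1})$. By (2) again,

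$$\mathbb E_{X,Y}\|\Psi\|_\square^8\le n^6\big(\mathbb E_{X,Y}\|F(\alpha\beta\gamma)\|_\square^8\big)^{1/8}.$$

**Step Four: a product of three elements.** Let $H:G\to[-1,1]$ have Efron–Stein components $H^S$, $S\subseteq[N]$, and put $R_yH(x)=H(xy)$. For $I\subseteq[N]$, decompose $H$ into isotypic parts $H_\varrho$ under the subgroup $A_5^I$. Nontrivial irreducible representations of $A_5$ have dimension at least $3$. Schur orthogonality therefore gives

$$\mathbb E_{y\in A_5^I}\langle H,R_yH\rangle^2\le\sum_\varrho\frac{\|H_\varrho\|_2^4}{\dim\varrho}\le\sum_S3^{-|S\cap I|}\|H^S\|_2^2. \tag{3}$$

Let $\mathcal N_\theta$ be the law on $G$ whose coordinates are independently set to the identity with probability $\theta$, and are uniform otherwise. Then $\mathbb E_{y\sim\mathcal N_\theta}\langle H,R_yH\rangle=\sum_S\theta^{|S|}\|H^S\|_2^2$.

Take $H(x)=F(\alpha_0x)F(\alpha_1x)$. Using (3) with $I=[N]$,

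$$\|F(\alpha\beta\gamma)\|_\square^8=\mathbb E_{\alpha_0,\alpha_1}\mathbb E_{y\in G}\langle H,R_yH\rangle^2\le\mathbb E_{\alpha_0,\alpha_1}\mathbb E_{y\sim\mathcal N_{1/3}}\langle H,R_yH\rangle=\mathbb E_{y\sim\mathcal N_{1/3}}\langle F,R_yF\rangle^2.$$

Now apply (3) to $F$, with $I$ the random set of uniform coordinates. Since $\frac13+\frac23\cdot\frac13=\frac59$, the right side is at most $\mathbb E_{y\sim\mathcal N_{5/9}}\langle F,R_yF\rangle$.

Averaged over $X,Y$, this equals $\mathbb E\,g_0(\rho)g_0(\rho\zeta)$. Here $\rho$ is uniform and $\zeta$ is an independent uniform conjugate of $\Pi(y,1,1)$. Except with probability $e^{-\Omega(n)}$, $\zeta$ moves at least $N$ points. By (T1) and (T3), the average is at most $2\sum_\lambda e^{-c_1\ell(\lambda)}\|g_{0,\lambda}\|_2^2$ for a small $c_1>0$. Combining the four steps and taking a square root proves the lemma. ∎

### A.3 Low Degrees

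Call a law of $\Theta$ *spread* if any $s$ specified pairs, left or right, all occur in $\Theta$ with probability at most $(e^4/n)^s$. The next lemma is in the spirit of level-$d$ inequalities for global functions [12], but we prove it directly.

**Lemma 3.** *There is $\varepsilon_1\in(0,1/100)$ with the following property. Let $\Theta$ have a spread law with density at most $\exp(n^{\varepsilon_1})$, and let $\kappa$ be uniform given $\Theta$. If $g_b$ has pure degree $d_b$ and $1\le d=d_0+d_1\le n^{\varepsilon_1}$, then*

$$|\mathbb E\,g_0(\rho_0)g_1(\rho_1)|\le n^{-d/100}\|g_0\|_2\|g_1\|_2.$$

*Proof.* Put $q=n^{2\varepsilon_1}$. We write $\Lambda$ for any quantity $n^{O(\varepsilon_1)}$ with an absolute implied constant.

**Kernels.** For each $\lambda$ with $\lambda_1=n-d_b$, embed one copy of $\lambda$ in the module on distinct $d_b$-tuples. By (T2) it is orthogonal to every function that ignores a coordinate. Writing $g_{b,\lambda}$ as a matrix coefficient of this copy gives

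$$g_b(\rho)=\sum_{x}A_b(x,\rho(x)),$$

where $x$ runs over distinct $d_b$-tuples. Extend $A_b$ by zero to $[n]^{2d_b}$. It then has mean zero in each single variable. By Schur orthogonality,

$$\|A_b\|_{\ell^2}^2=\sum_\lambda\chi_\lambda(1)\|g_{b,\lambda}\|_2^2\le n^{d_b}\|g_b\|_2^2,\qquad\text{so}\qquad\|A_b\|_2\le n^{-d_b/2}\|g_b\|_2.$$

**Patterns.** Place the pairs of $P$ and of $Q$ in the columns in independent uniform orders, and let $\kappa$ match equal columns. Then $g_0g_1$ is a sum over ordered choices of $d_0$ straight and $d_1$ crossed edges. Each term is $A_0A_1$ evaluated at the labels of these edges.

By exchangeability, the expectation of a term depends only on its *pattern*: which edges share a column, and which positions they use there. There are at most $(2d)^d$ patterns. Fix one with $k_j$ columns of $j$ edges, so that $d=k_1+2k_2+3k_3+4k_4$. It accounts for at most $n^{k_1+k_2+k_3+k_4}$ terms.

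Write $|\mathbb EA_0A_1|=\Gamma\|A_0\|_2\|A_1\|_2$ for one term. The pattern contributes at most

$$n^{k_1/2-k_3/2-k_4}\,\Gamma\,\|g_0\|_2\|g_1\|_2.$$

We will prove

$$\text{(I)}\ \ \Gamma\le\Lambda^dn^{-k_1},\qquad\text{(II)}\ \ \Gamma\le\Lambda^dn^{-k_2/8}.$$

Their geometric mean with weights $3/4$ and $1/4$ makes the total exponent of $n$ equal to

$$-k_1/4-k_2/32-k_3/2-k_4\le-d/64.$$

This proves the lemma for small $\varepsilon_1$.

**Two estimates.** Let $x$ specify the labels of $j\le2d$ given pairs of positions. Write $|x|=2j$, and let $\mathbf 1_x$ indicate that these labels occur. Spreadness and the random ordering give $\mathbb E\mathbf 1_x\le(4e^4/n^2)^j$. Hölder's inequality and the density bound then give, for any function $U$ of the labelings,

$$n^{|x|}\,\mathbb E(\mathbf 1_x|U|)\le\Lambda^d\|U\|_q, \tag{4}$$

where the norm refers to uniform labelings. Also, by Cauchy–Schwarz,

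$$\Big|\int A_0(x,y_0)A_1(x,y_1)\,w(x,y_0,y_1)\Big|\le\|A_0\|_2\|A_1\|_2\,\sup_x\|w(x,\cdot)\|_2. \tag{5}$$

**Proof of (I).** Let $x$ list all labels in columns with at least two edges. Let $y_1,\dots,y_s$, with $s=2k_1$, be the labels at the ends of the remaining edges.

Give each $j\le s$ its own group of $M=\lfloor n/(4d)\rfloor$ pairs of positions, on the side of $y_j$ and outside the columns of $x$. Let $S_j$ be the set of labels in that group whose slot, $0$ or $1$, is that of $y_j$. By exchangeability we may average $y_j$ over $S_j$.

Each $y_j$ occurs in only one kernel, so $A_0A_1$ has mean zero in $y_j$. With $\xi_j(y)=\mathbf 1_{\{y\in S_j\}}-M/n$, we get

$$\mathbb EA_0A_1=\int A_0A_1w,\qquad w(x,y)=n^{|x|}(n/M)^s\,\mathbb E\Big(\mathbf 1_x\prod_j\xi_j(y_j)\Big).$$

Split the integral according to which $y_j$ on the same side are equal. A kernel vanishes when it has a repeated label on one side. So only equalities between a variable of $A_0$ and a variable of $A_1$ matter, and there are at most $\Lambda^d$ cases.

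In a case with $i$ equalities, the integral is $n^{-i}$ times an integral with $i$ more shared variables and $s-2i$ distinct *free* variables. By (5), the case adds at most

$$n^{-i}\,n^{-(s-2i)/2}\sup\|w\|_{\ell^2}=n^{-k_1}\sup\|w\|_{\ell^2}$$

to $\Gamma$. The norm is over the free variables, and the supremum is over the others.

By duality, (4) and $|\xi_j|\le1$, we have $\|w\|_{\ell^2}\le\Lambda^d\sup\|U\|_q$. Here

$$U=\sum_yB(y)\prod_{j\text{ free}}\xi_j(y_j),$$

where $\|B\|_{\ell^2}=1$ and $B$ is supported on tuples with distinct labels on each side.

Suppose instead that each label independently joins at most one of the sets $S_j$ on its side, each with probability $M/n$. Products on different sets of labels are then orthogonal, so $\|U\|_2\le\sqrt{s!}$. By (T4), $\|U\|_q\le\Lambda^d$.

The law for uniform labelings is this model conditioned on $|S_j|=M$ for all $j$. That outcome is a multinomial mode, so it has probability at least $(n+1)^{-s}$. Conditioning multiplies $\|U\|_q$ by at most $(n+1)^{s/q}=O(1)$. This proves (I).

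**Proof of (II).** A column with exactly two edges has a pair of positions, left or right, each of which is used exactly once. Choose one such pair in each of these $s=k_2$ columns, and let $y_j\in[n]^2$ be its labels. Let $x$ list the labels of all other pairs in the columns of the pattern.

The joint density of $(x,y)$, relative to independent uniform labels, is at most $\Lambda^d$. Center this density in each $y_j$ and call the result $w$, so that $|w|\le\Lambda^d$. Since $A_0A_1$ has mean zero in each $y_j$, we have $\mathbb EA_0A_1=\int A_0A_1w$. Centering is an orthogonal projection, so for each fixed $x$,

$$\|w(x,\cdot)\|_2^2=n^{|x|}\,\mathbb E\big(\mathbf 1_x\,w(x,y)\big).$$

Give each $j$ its own group of $M=\lfloor\sqrt n/(2d)\rfloor$ pairs of positions on its side, avoiding those of $x$. By exchangeability we may replace $w(x,y)$ by its average $U$, with each $y_j$ ranging over its group.

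The groups contain at most $\sqrt n$ positions. For uniform labelings, their labels have density at most $2$ relative to independent labels. For independent labels, applying (T5) to one group at a time gives

$$\|U\|_q\le O(q/M)^{s/2}\|w\|_\infty\le\Lambda^dn^{-s/4}.$$

Now (4) gives $\|w(x,\cdot)\|_2\le\Lambda^dn^{-s/8}$, and (5) gives (II). ∎

### A.4 Proof of Lemma 1

Put $\varepsilon=\varepsilon_1/6$ and $u=n^\varepsilon$. Fix $(\mathbf e,C)$ for now. Both $\rho_0$ and $\rho_1$ lie in one fixed coset of $A_n$. Let $f_b$ be the density of $\rho_b$ relative to the uniform law on that coset, extended by zero. Put $g_b=f_b^{1/p}$ and $Z=Z[g_0,g_1]$. Then $0\le g_b\le e^u$, $\|g_b\|_p\le1$ and $Z\le e^{2u}$.

The variational formula for KL, applied given $(\Theta,\operatorname{sgn}\kappa)$, yields

$$\frac{\operatorname{def}(\rho_0)+\operatorname{def}(\rho_1)}p=\mathbb E\ln\big(g_0(\rho_0)g_1(\rho_1)\big)\le\operatorname{def}(\kappa\mid\Theta)+\mathbb E\ln Z.$$

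These expectations use the given law of $(X,Y)$. It suffices to show $\mathbb E\ln Z\le O(n^{-1/200})$ on average over $(\mathbf e,C)$.

**Step One: removing high degrees.** Lemma 2 needs bounded functions, so we use a smooth cutoff. Let $T_0$ average over right multiplication by a uniform product of $\lfloor n/u^3\rfloor$ disjoint $3$-cycles, and let $T=T_0^2$. Its eigenvalues satisfy $t_\lambda=t_{\lambda'}\in[0,1]$ and

$$1-t_\lambda=O(\ell(\lambda)/u^3),\qquad t_\lambda\le\exp(-\Omega(\ell(\lambda)/u^3)).$$

The second bound is (T3). The first follows from (T2), because $T$ moves a given $d$-tuple with probability $O(d/u^3)$.

Let $r=\lceil u\rceil$ and $h_b=(I-T)^rg_b$. Both $h_b$ and $g_b-h_b$ are bounded by $e^{3u}$. Splitting at $\ell(\lambda)=u^2$,

$$\sum_\lambda e^{-c_1\ell(\lambda)}\|h_{b,\lambda}\|_2^2\le e^{2u}\big(O(1/u)^{2r}+e^{-c_1u^2}\big)\le u^{-u}.$$

By Lemma 2, $Z[h_0,g_1]$ and $Z[g_0-h_0,h_1]$ have norm $\exp(-\Omega(u\ln u))$.

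The rest of $Z$ is $Z[g_0-h_0,g_1-h_1]$. The part of $g_b-h_b$ with $\ell(\lambda)>u^5$ has $L^2$ norm at most $re^u\exp(-\Omega(u^2))$. By Cauchy–Schwarz, dropping these parts changes $Z$ by $\exp(-\Omega(u^2))$ in $L^1$.

Since $g_b$ is supported on one coset, (T1) shows that its components $\lambda$ and $\lambda'$ agree there. On that coset, what remains of $g_b-h_b$ is therefore $\sum_{d\le u^5}g_b^{(d)}$, where

$$g_b^{(d)}=2\sum_{\lambda_1=n-d}\big(1-(1-t_\lambda)^r\big)g_{b,\lambda}.$$

A product $g_0^{(d_0)}(\rho_0)g_1^{(d_1)}(\rho_1)$ is a linear combination of functions of at most $2u^5$ values of $\kappa$. Conditioning on $\operatorname{sgn}\kappa$ does not change its mean. Put

$$Z_{\rm low}(\Theta)=\sum_{d_0,d_1\le u^5}\mathbb E_\kappa\,g_0^{(d_0)}(\rho_0)\,g_1^{(d_1)}(\rho_1),$$

with $\kappa$ uniform. The given law has density at most $e^u$, so under it

$$\mathbb E|Z-Z_{\rm low}|\le e^{-u}. \tag{6}$$

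The constant $g_b^{(0)}$ is the mean of $f_b^{1/p}$ on the coset, so it lies in $[0,1]$. Projection onto pure degree $d$ has norm $1$ on $L^2$. From $L^1$ to $L^2$ its norm is $(\sum_{\lambda_1=n-d}\chi_\lambda(1)^2)^{1/2}\le n^d$. Since $1/p=\frac1{200}+\frac{199}{200}\cdot\frac12$, the Riesz–Thorin theorem gives $\|g_b^{(d)}\|_2\le2n^{d/200}$. Hence, under any law of $\Theta$ allowed in Lemma 3,

$$\mathbb EZ_{\rm low}\le1+4\sum_{d\ge1}(d+1)\,n^{d/200-d/100}=1+O(n^{-1/200}). \tag{7}$$

**Step Two: reducing to spread laws.** We decompose the law of $(X,Y)$ as in [6, 4], without reference to $(\mathbf e,C)$. While the remaining mass is at least $e^{-u}$, normalize it, which gives a law of density at most $e^{2u}$. Choose a maximal assignment of labels to some $j$ positions whose probability under this law is at least $(e^2/n)^j$. The empty assignment qualifies.

The uniform probability of this assignment is at most $(e/n)^j$, so $j\le2u$. Remove the event that it holds, and call the conditional law on that event a *component*. A component has density at most $e^{2u}n^{2u}\le\exp(n^{\varepsilon_1})$. By maximality, it gives probability at most $(e^2/n)^s$ to any assignment of $s$ further positions.

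Call a component *good* for $\mathbf e$ if no two of its fixed positions on one side differ by $\mathbf e$. This fails with probability $O(u^2/n)$ over $\mathbf e$.

In a good component, $\Theta$ is spread. Indeed, a specified pair containing a fixed label has at most one placement, with one free position. Any other pair has at most $n/2$ placements, each with two free positions. Summing over the joint placements of $s$ pairs gives probability at most $(e^4/n)^s$.

On good components, use $\ln Z\le Z_{\rm low}-1+|Z-Z_{\rm low}|$. On the other components and on the leftover mass, use $\ln Z\le2u$. By (6) and (7), on average over $(\mathbf e,C)$,

$$\mathbb E\ln Z\le O(n^{-1/200})+e^{-u}+2u\big(e^{-u}+O(u^2/n)\big)=O(n^{-1/200}).$$

This proves Lemma 1. ∎
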